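# ReLU Neural Networks for Exact Maximum Flow: A Nearly Tight Trade-Off Between Depth and Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how depth can be traded for size in ReLU neural networks that solve the Maximum Flow Problem exactly for all real capacities. For every directed graph with $n$ nodes and every $d\ge C\log^3 n$, we construct a network of depth $d$ and size $n^{O(1)}2^{O(n\log^6 n/d)}$ that maps arc capacities to a maximum flow. The exponent is optimal up to the polylogarithmic factor, even for networks with arbitrary real weights. In particular, the least depth achievable with polynomial size is $n^{1+o(1)}$. This settles a question of Hertrich and Sering, whose network for a graph with $m$ arcs has depth $O(m^2n^2)$. We also show that comparison-based branchings cannot in general be removed without a large loss in depth. An explicit continuous piecewise linear function with slopes $0,\pm1$ can be evaluated with $O(n)$ additions and comparisons in $O(\log n)$ parallel steps. Yet it needs $\Omega(n^2)$ neurons at any depth and $2^{\Omega(n/d)}$ neurons at depth $d$.

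## 1 Introduction

A feedforward neural network with rectified linear units (NN) is a circuit over the real numbers whose operations are affine maps and $x\mapsto\max\{0,x\}$. Its *depth* is its number of layers, and its *size* is its number of hidden neurons. NNs compute exactly the continuous piecewise linear (CPWL) functions [2]. In particular, they cannot branch on the outcome of a comparison.

Hertrich and Sering [14] proposed to study this model on problems from combinatorial optimization. They designed a maximum flow algorithm without branchings and obtained an NN of depth and size $O(m^2n^2)$ for a graph with $n$ nodes and $m$ arcs. This NN is entirely sequential. They argued from P-completeness that polylogarithmic depth with polynomial size is unlikely, and asked whether parallelism can at least lower the degree of the depth bound.

Since then, size and depth have each become much better understood in isolation. Polynomial size suffices for the optimal value of every polynomial-time solvable linear optimization problem over an integral polytope [3, 5, 19]. Two hidden layers suffice for every CPWL function if size is disregarded [6]. Neither result says how large a network of a *given* depth must be. We answer this question for maximum flows.

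### 1.1 Our Main Results

Our main theorem is the following construction. Throughout, $n\ge4$.

**Theorem 1.** *There is a constant $C$ with the following property. For every directed graph with $n$ nodes, source $s$ and sink $t$, and every $d\ge C\log^3n$, there is an NN of depth at most $d$ and size at most*
$$n^{C}\cdot 2^{\,Cn\log^6 n/d}$$
*that maps every vector of nonnegative real capacities to a maximum $s$-$t$-flow. In particular, polynomial size can be achieved with depth $O(n\log^5n)$.*

The exponent cannot be improved by more than a polylogarithmic factor.

**Theorem 2.** *If an NN of depth $d$ and size $S$ computes a maximum flow, or only its value, in the complete directed graph on $n$ nodes, then $(2S+1)^{d-1}\ge2^{\lfloor n/2\rfloor-1}$.*

Thus, for fixed $0<\theta<1$, the optimal size at depth $n^\theta$ is $2^{n^{1-\theta+o(1)}}$. The optimal depth at polynomial size lies between $\Omega(n/\log n)$ and $O(n\log^5n)$.

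One might hope to prove results like Theorem 1 by translating parallel algorithms into NNs of similar depth. Our last theorem rules out a general translation of this kind. For $x,y\in\mathbb R^n$, let
$$g_n(x,y)=\min\Big\{|y_1|,\dots,|y_n|,\ \max\Big\{0,\sum_{i=1}^n\operatorname{sgn}(y_i)\,x_i\Big\}\Big\}.$$
This function is continuous because it tends to zero wherever a sign changes. Its linear pieces have coefficients in $\{0,\pm1\}$. It can be evaluated with $O(n)$ additions, subtractions and comparisons in $O(\log n)$ parallel steps.

**Theorem 3.** *If an NN of depth $d$ and size $S$ computes $g_n$, then $S=\Omega(n^2)$ and $(2S+1)^{d-1}\ge2^{n-1}$.*

### 1.2 Discussion of the Results

**Depth Versus Size.** Trade-offs of this precision are known for functions designed for the purpose, such as iterated sawtooth functions [2, 29]. Theorems 1 and 2 give one for a classical optimization problem. The governing parameter is the number of nodes, although the input dimension can be quadratic in it.

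**Parallel Computation.** Theorem 2 replaces the P-completeness argument of [14] by an unconditional bound. It is an easy consequence of the exponential parametric complexity of minimum cuts, discovered by Carstensen [7] and used by Mulmuley [22] for lower bounds on parallel algorithms. We include a short proof. The new fact is that this obstruction is essentially the only one, at every depth covered by Theorem 1.

**The Price of Branchings.** Hertrich and Sering asked how NNs compare with strongly polynomial algorithms. For functions with small integer slopes, removing branchings costs at most a polynomial factor in size [5]. Theorem 3 shows that the cost can be quadratic in size and, for networks of polynomial size, exponential in depth.

**Limitations.** Our networks are nonuniform, since some constants are fixed by a probabilistic argument. The resulting network is deterministic and correct on all inputs. The polynomial factor in Theorem 1 is large, and we have not optimized it.

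### 1.3 Further Related Work

Barez [3], Black et al. [5], and Kolman, Koreček and Tiwary [19] turn Boolean algorithms into exact NNs; see [19, Section 1.3] for a comparison. We use devices that appear in these works: bits encoded at a real scale, shifted rounding grids, and a majority vote over several runs. Such votes were used earlier for tropical circuits by Jukna [16]. These works do not aim at small depth. For example, the construction in [19] uses a number of sequential rounds proportional to the input dimension, which here is $m$.

For parallel maximum flow algorithms *with* branchings, see Karczmarz and Pilarski [17] and the references there. Peretz and Fischler [26] report a parallel time nearly linear in $n$. By Theorem 3, such bounds do not transfer to NNs automatically.

Using approximate solutions to identify arcs that cross no minimum cut, and contracting cycles of such arcs, goes back to Tardos [28] and Orlin [25]; see also [9]. Our predictor is an instance of matrix multiplicative weights, in the form developed for online matrix prediction by Hazan, Kale and Shalev-Shwartz [12] and Herbster, Pasteris and Pontil [13]. Its role resembles that of the cutting planes in Jiang's work on submodular minimization [15].

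## 2 Algorithms and Proof Overview

**Minimum Cuts by Prediction.** We maintain a list $L$ of arcs that are known to leave no minimum cut. The subroutine $\mathrm{Reduce}$ contracts the cycles of $L$. For every remaining pair of nodes, it predicts which of the two arcs is saturated, and saturates it. This gives an equivalent instance, an offset $\omega$, and an estimate $\beta$ of the remaining flow value.

If $\beta=0$, we are done. Otherwise some prediction was wrong by an amount polynomially related to $\beta$, however small $\beta$ is. The subroutine $\mathrm{Next}$ finds such a mistake by solving flow problems with small integer capacities, which is possible in polylogarithmic depth. The predictor makes only $O(n\log^3n)$ mistakes.

> **Algorithm 1** (minimum cut value, with branchings). Input: capacities $\nu$.
> 1. $L\leftarrow$ empty list, $\ o\leftarrow0$, $\ c\leftarrow\nu$.
> 2. $(\omega,c,\beta)\leftarrow\mathrm{Reduce}(L,c)$, and $o\leftarrow o+\omega$.
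> 3. If $\beta=0$, return $o$.
> 4. Round $n^4c/\beta$ to an integer vector $\hat c$, append $\mathrm{Next}(L,\hat c)$ to $L$, and go to 2.

**Trading Size for Depth.** Each iteration appends one of fewer than $n^2$ arcs. We perform $k$ iterations at once by testing all possible continuations in parallel. Two difficulties arise. First, an NN can multiply a real number by a bit only if the bit is known at a scale comparable to that number. Second, we cannot afford a maximum over $n^{2k}$ candidates. We therefore select the correct continuation by sums, arranged so that each nonzero summand is no larger than a polynomial multiple of its scale.

**From Values to Flows.** Three parallel batches of minimum cut computations give a vector that satisfies flow conservation exactly. On each arc, its error is at most a polynomial multiple of the range that the arc has among maximum flows. We then reduce the error by a constant factor on all scales at once. After $O(\log n)$ repetitions the flow is feasible.

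## 3 Computing with Bits in Neural Networks

### 3.1 Definitions

We use the model of [14]. An NN of depth $d$ has an input layer, $d-1$ hidden layers and an affine output layer. The *activation* of a neuron is an affine function of the outputs of any earlier layers. A hidden neuron outputs the positive part of its activation. Affine operations therefore cost neither depth nor size.

Maxima and minima of $p$ numbers take depth $O(\log p)$ and size $O(p)$. Sorting takes depth $O(\log^2p)$ and polynomial size [4].

We write $a^+=\max\{a,0\}$ and $a^-=(-a)^+$, and $[\cdot]$ for the indicator of a statement. For $\mu\geq 0$, let $\operatorname{clip}(a,\mu)=\min\{a^+,\mu\}$.

A Boolean circuit of fan-in two is *fast* if it has size $n^{O(1)}$ and depth $O(\log^2n)$. We use the following known facts.

* Reachability, finding a simple path between two nodes, iterated addition, and polynomially high powers of matrices with entries of polynomial bit length have fast circuits [8].
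* Finding an integral maximum flow for integer capacities bounded by $n^{O(1)}$ has fast circuits. Indeed, this problem reduces to matching [18], which is in $\mathrm{RNC}^2$ [23], and the random bits can be fixed [1]. By the standard reduction, the same holds for finding an integral circulation within polynomially bounded lower and upper bounds.

### 3.2 Bits at a Scale

The number $\chi\mu$ *encodes the bit $\chi$ at scale $\mu\ge0$*; compare [19, Section 3.1]. Three observations are immediate.

* **(B1)** A Boolean circuit can be evaluated at scale $\mu$ by replacing AND, OR and NOT with $\min$, $\max$ and $a\mapsto\mu-a$. If the inputs are arbitrary numbers in $[0,\mu]$, all wires still lie in $[0,\mu]$.
* **(B2)** If $0\le a\le M\mu$ for a constant $M$, then $\chi a=\min\{a,M\cdot\chi\mu\}$. This multiplies $a$ by $\chi$. Equivalently, it encodes $\chi$ at scale $a$.
* **(B3)** The number $\operatorname{clip}(a,\mu)$ encodes $[a>0]$ at scale $\mu$, unless $0<a<\mu$. In that case we say that the comparison *fails*.

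We also need to evaluate Lovász extensions [20] of fast circuits.

**Lemma 4.** *Let $\Gamma$ be a fast circuit that maps $p$ bits to an integer vector, with $\Gamma(0)=0$. An NN of polynomial size and depth $O(\log^2n)$ maps every $a\in\mathbb R^p_{\ge0}$ to*
$$\int_0^\infty\Gamma\big([a_1>\lambda],\dots,[a_p>\lambda]\big)\,d\lambda .$$

*Proof.* Sort the inputs as $\lambda_1\ge\dots\ge\lambda_p$. Put $\lambda_{p+1}=0$ and $\mu_j=\lambda_j-\lambda_{j+1}$. On the interval $(\lambda_{j+1},\lambda_j)$, the bit $[a_i>\lambda]$ is constant, and $\operatorname{clip}(a_i-\lambda_{j+1},\mu_j)$ encodes it at scale $\mu_j$. Evaluate $\Gamma$ at each scale $\mu_j$, writing every output as a difference of two binary numbers. The integral is a fixed linear combination of the output wires. ∎

## 4 Neural Networks for Minimum Cuts

Let $V=\{1,\dots,n\}$, $s=1$ and $t=2$. We work in the complete directed graph and give missing arcs capacity zero. For an arc vector $c$ and $X\subseteq V$, put $c(X)=\sum_{u\in X,v\notin X}c_{uv}$. A *cut* is a set $X$ with $s\in X$ and $t\notin X$.

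For $c\ge0$, let $F(c)$ be the minimum cut value. Let $\beta(c)$ be the largest bottleneck capacity of an $s$-$t$-path. Considering the nodes reachable from $s$ along arcs of capacity greater than $\beta(c)$, we get
$$\beta(c)\le F(c)\le n^2\beta(c)/4. \tag{1}$$
Repeated squaring in the $(\max,\min)$-semiring computes $\beta(c)$ in depth $O(\log^2n)$ and polynomial size.

### 4.1 Analysis of the Predictor

A *tournament* contains exactly one of the arcs $uv$ and $vu$ for every pair of nodes. A *list* is a sequence of arcs, with repetitions allowed.

**Lemma 5.** *There is a map $T$ from lists to tournaments, computed by a fast circuit on lists of polynomial length, with the following property. If the arcs $e_1,\dots,e_\ell$ form an acyclic graph and $e_j\notin T(e_1,\dots,e_{j-1})$ for all $j$, then $\ell=O(n\log^3n)$.*

*Proof.* Put $h=\lceil\log_2n\rceil$ and $\eta=1/(2h)$. With matrix units $E_{uv}$ and the imaginary unit $\mathrm i$, define the Hermitian matrices
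$$H_{uv}=\mathrm i(E_{uv}-E_{vu}),\qquad P_{uv}=H_{uv}^2=E_{uu}+E_{vv}.$$
For a list $L$, let
$$Z=\sum_{e\in L}(\eta H_e-\eta^2P_e),\qquad \tau_e=\operatorname{tr}(\exp(Z)H_e).$$
The numbers $\tau_e$ are real, and $\tau_{vu}=-\tau_{uv}$. Since $\|Z\|\le|L|$, truncating the exponential series at degree $6|L|+1$ gives approximations $\tilde\tau_e$ with error at most $1$. A fast circuit computes them.

For $u<v$, put $uv$ into $T(L)$ if $\tilde\tau_{uv}\ge0$, and put $vu$ into it otherwise. Then $e\notin T(L)$ implies $\tau_e\le1$.

Let $\vartheta=\exp(-\eta^2)\sinh\eta$, which lies in $(0,1]$. From $\cosh\eta\le\exp(\eta^2)$ we get
$$\exp(\eta H_e-\eta^2P_e)=I-P_e+\exp(-\eta^2)\cosh(\eta)P_e+\vartheta H_e\preceq I+\vartheta H_e .$$
The Golden–Thompson inequality [10] states that $\operatorname{tr}\exp(A+B)\le\operatorname{tr}(\exp A\exp B)$ for Hermitian $A,B$. Hence appending an arc $e\notin T(L)$ increases $\operatorname{tr}\exp Z$ by at most $\vartheta\tau_e\le1$. After $\ell$ steps, every eigenvalue of $Z$ is therefore at most $\ln(n+\ell)$.

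Now place the nodes, in a topological order of $e_1,\dots,e_\ell$, at the leaves of a binary tree of height $h$. For each inner tree node, define $\varphi\in\mathbb C^V$ to be $1$ on the leaves below its left child, $-\mathrm i$ on those below its right child, and $0$ elsewhere.

For a listed arc $e$, the value $\varphi^*H_e\varphi$ is $2$ at the lowest common ancestor of its ends and $0$ at all other tree nodes. Also $\sum_\varphi\varphi^*P_e\varphi\le2h$ and $\sum_\varphi\|\varphi\|^2\le nh$. Thus
$$\eta\ell=(2\eta-2h\eta^2)\ell\le\sum_\varphi\varphi^*Z\varphi\le nh\ln(n+\ell).$$
This gives $\ell\le2nh^2\ln(n+\ell)$, and the claim follows. ∎

The *classes* of a list $L$ are the strongly connected components of $(V,L)$. The smallest node of a class is its *leader*.

Let $L^\circ$ arise from $L$ by deleting every entry $uv$ for which the earlier entries of $L$ contain a $v$-$u$-path. Then $L^\circ$ is acyclic, since the last entry of any cycle is deleted. Put $T_L=T(L^\circ)$.

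Call $L$ *admissible* if each entry joins two distinct leaders of the preceding prefix $L'$ and does not belong to $T_{L'}$. In an admissible list, every deleted entry merges classes, and Lemma 5 applies to the remaining entries. So there is an integer
$$R=O(n\log^3n)$$
such that no admissible list is longer than $R$.

### 4.2 Analysis of the Subroutines

Fix the input $\nu\ge0$. A cut *respects* $L$ if it is a union of classes. A triple $(L,o,c)$ with $o\in\mathbb R$ and $c\ge0$ is *valid* if the following hold.

* **(V1)** No arc of $L$ leaves a minimum cut of $\nu$.
* **(V2)** Every cut $X$ respecting $L$ satisfies $o+c(X)\ge F(\nu)$, with equality if $X$ is a minimum cut of $\nu$.

By (V1), all minimum cuts of $\nu$ respect $L$. In particular, $s$ and $t$ are leaders. Appending an arc that leaves no minimum cut of $\nu$ preserves validity.

For any list $L$ and any $c\ge0$, we define $\mathrm{Reduce}(L,c)=(\omega,c',\beta)$ as follows.

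1. For distinct leaders $u,v$, let $\bar c_{uv}$ be the total capacity from the class of $u$ to the class of $v$. All other entries of $\bar c$ are zero.
2. For $uv\in T_L$, put $a_{uv}=\bar c_{uv}+\bar c_{vu}$ and $a_{vu}=0$. For $v\in V$, put
$$b_v=\sum_{u:\,uv\in T_L}\bar c_{vu}-\sum_{u:\,vu\in T_L}\bar c_{uv}.$$
3. Obtain $\tilde c$ from $a$ by adding $b_v^-$ on $sv$ and $b_v^+$ on $vt$, for each $v\ne s,t$.
4. Return $\omega=b_s-\sum_{v\ne s,t}b_v^-$, $\ \beta=\beta(\tilde c)$, and $c'_e=\min\{\tilde c_e,n^2\beta\}$.

**Lemma 6.** *If $(L,o,c)$ is valid, then $(L,o+\omega,c')$ is valid, and*
$$0\le F(\nu)-o-\omega=F(\tilde c)=F(c')\le n^2\beta. \tag{2}$$

*Proof.* Apply the identity
$$[v\in X,u\notin X]=[u\in X,v\notin X]+[v\in X]-[u\in X]$$
to each $uv\in T_L$. For every cut $X$ respecting $L$, it gives
$$c(X)=\bar c(X)=a(X)+\sum_{v\in X}b_v=\omega+\tilde c(X).$$
Only leaders are incident with arcs of positive capacity in $\tilde c$. Hence some minimum cut of $\tilde c$ respects $L$, and (V2) yields $F(\tilde c)=F(\nu)-o-\omega$. By (1), every cut satisfies
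$$\tilde c(X)\ge c'(X)\ge\min\{\tilde c(X),n^2\beta\}\ge F(\tilde c). \tag{3}$$
The remaining assertions follow. ∎

For an integer vector $\hat c\ge0$, say that an arc $vu$ *passes* if every cut $X$ with $v\in X$ and $u\notin X$ satisfies $\hat c(X)>F(\hat c)+n^2$. Let $\mathrm{Next}(L,\hat c)$ be the first passing arc that joins two distinct leaders and is not in $T_L$. If there is none, return a fixed arc.

For polynomially bounded $\hat c$, a fast circuit computes $\mathrm{Next}$. To test $vu$, it computes the minimum cut value after giving $sv$ and $ut$ a sufficiently large capacity, ignoring loops.

**Lemma 7.** *Let $(L,o,c)$ be valid, let $\beta>0$, and let $\hat c\geq 0$ be an integer vector with $\|\hat c-n^4c'/\beta\|_\infty\le1$. Then some passing arc joins two distinct leaders and is not in $T_L$. Moreover, no passing arc leaves a minimum cut of $\nu$.*

*Proof.* At most $n^2/4$ arcs leave any cut. Therefore every cut satisfies
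$$\Big|\big(\hat c(X)-F(\hat c)\big)-\frac{n^4}{\beta}\big(c'(X)-F(c')\big)\Big|\le\frac{n^2}2. \tag{4}$$
By Lemma 6, minimum cuts of $\nu$ are minimum cuts of $c'$. So (4) proves the second assertion.

For the first, regard the capacities added in step 3 as separate parallel arcs. Take a maximum flow for $\tilde c$ that is a sum of flows on $s$-$t$-paths. No path uses added arcs only, because $b_v^-$ and $b_v^+$ are never both positive. The flow value is at least $\beta$. Hence some arc $uv\in T_L$ with capacity $a_{uv}$ carries at least $2\beta/n^2$. Its ends are leaders.

This arc enters every cut $X$ with $v\in X$ and $u\notin X$. Such a cut thus has $\tilde c(X)\ge F(\tilde c)+2\beta/n^2$. By (1) and (3), the same inequality holds for $c'$. Now (4) shows that $vu$ passes. ∎

### 4.3 Analysis of the Main Routine

Lemmas 6 and 7 show that Algorithm 1 is correct and appends at most $R$ arcs. We now execute $k$ iterations at a time, without branchings.

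**Theorem 8.** *For every integer $1\le k\le R$, there is an NN of depth $O((R/k)\log^2n)$ and size $n^{O(k)}$ that computes $F(\nu)$ for all $\nu\ge0$.*

*Proof.* We first build a random NN consisting of $\lfloor R/k\rfloor+1$ stages. Let $K=8Rn^2$ and $M=6n^4$. Each stage has its own constants $\xi_0,\dots,\xi_{k-1},\zeta$, chosen independently and uniformly from $\{0,\dots,K-1\}$.

A stage receives a *state*, consisting of numbers $o,\mu$, a vector $c$, and wires for the bits of a list $L$. There are two kinds of intended states.

* The state is *active* if $\mu>0$, the list $L$ is admissible and encoded at scale $\mu$, the triple $(L,o,c)$ is valid, and all $c_e\le2n^2\mu$.
* The state is *final* if $o=F(\nu)$ and all other values are zero.

The initial state has $o=0$, $c=\nu$, $\mu=\sum_e\nu_e$ and an empty list. It is active or final. The output of the NN is the last value of $o$.

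**One stage.** A *word* $\alpha$ is a list of at most $k$ arcs. We write $\alpha_j$ for its prefix of length $j$, and $\alpha^-$ for $\alpha$ without its last arc. The following steps are carried out for all words in parallel.

*Step 1.* For $|\alpha|<k$, compute $(\omega_\alpha,c_\alpha,\beta_\alpha)=\mathrm{Reduce}(L\alpha,c)$. The classes and the tournament are obtained at scale $\mu$ by (B1). The sums defining $\bar c$, $a$ and $b$ are then obtained by (B2). This is possible because the entries of $c$ sum to at most $2n^4\mu$. The entries of $\tilde c$ sum to at most three times as much, so $\beta_\alpha\le M\mu$.

*Step 2.* For $j=|\alpha|<k$, encode $L\alpha$ at scale $\beta_\alpha$ by (B2). At the same scale, use (B3) to compute the bits
$$\big[Kn^4c_{\alpha,e}-(Ki+\xi_j)\beta_\alpha>0\big]\qquad(e\text{ an arc},\ 0\le i\le n^6).$$
Let $\hat c_{\alpha,e}$ be their sum over $i$. If $\beta_\alpha>0$, this sum differs from $n^4c_{\alpha,e}/\beta_\alpha$ by at most $1$.

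For each arc $e$, let $\chi_{\alpha e}$ be the wire that computes $[\mathrm{Next}(L\alpha,\hat c_\alpha)=e]$ at scale $\beta_\alpha$. By (B1), it lies in $[0,\beta_\alpha]$ even if comparisons fail. For each nonempty word, put
$$\pi_\alpha=\min_{1\le j\le|\alpha|}\chi_{\alpha_j}.$$

*Step 3.* For $|\alpha|<k$, put $\Omega_\alpha=\max_{0\le j\le|\alpha|}\omega_{\alpha_j}$. Compute
$$\Omega=\omega_\emptyset+\sum_{1\le|\alpha|<k}\min\{\Omega_\alpha-\Omega_{\alpha^-},\ n^2\pi_\alpha\}.$$

*Step 4.* For $|\alpha|=k$ and $0\le j<k$, use (B3) to compute $[K\beta_{\alpha_j}-(K+\zeta)\pi_\alpha>0]$ at scale $\pi_\alpha$. Let $\sigma_{\alpha,j}$ encode, at the same scale, that $j$ is the first index for which this bit is zero. With sums ranging over words of length $k$ and over $0\le j<k$, the new state is
$$\mu^{\rm new}=\sum_\alpha\pi_\alpha,\qquad c^{\rm new}_e=\sum_{\alpha,j}\min\{c_{\alpha_j,e},\ 2n^2\sigma_{\alpha,j}\},$$
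$$o^{\rm new}=o+\Omega-\sum_{\alpha,j}\operatorname{clip}\big(\Omega-\omega_{\alpha_j},\ 2n^2\sigma_{\alpha,j}\big).$$
Each new list wire is $\sum_\alpha\min\{\pi_\alpha,MB_\alpha\}$, where $B_\alpha$ encodes the corresponding bit of $L\alpha$ at scale $\mu$.

The sums over words are affine operations, and every maximum or minimum has only polynomially many terms. A stage therefore has depth $O(\log^2n)$ and size $n^{O(k)}$.

**Correctness of a stage.** A final state is left unchanged. For an active state, define the *true word* $\alpha^*$ as follows. Start with the empty word. While the current word $\alpha$ has $|\alpha|<k$ and $\beta_\alpha>0$, append $\mathrm{Next}(L\alpha,\hat c_\alpha)$, using the exact bits of Step 2.

By Lemma 7 and induction, $L\alpha$ is admissible and $(L\alpha,o,c)$ is valid for every prefix $\alpha$ of $\alpha^*$.

Call a comparison *relevant* if it occurs in Step 2 for a proper prefix of $\alpha^*$, or in Step 4 for $\alpha^*$.

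**Claim 9.** *If no relevant comparison fails, then the new state is final, or it is active and its list is longer by $k$.*

*Proof of Claim 9.* For a nonempty prefix $\alpha$ of $\alpha^*$, we have $\pi_\alpha=\min_{j<|\alpha|}\beta_{\alpha_j}>0$. For any other nonempty word $\alpha$, let $\alpha_j$ be its longest common prefix with $\alpha^*$. Then $\chi_{\alpha_{j+1}}=0$, because either $\mathrm{Next}$ returns another arc or $\beta_{\alpha_j}=0$. Hence $\pi_\alpha=0$, and such words contribute to none of the sums.

For a prefix $\alpha$ of $\alpha^*$ with $1\le|\alpha|<k$, and any $j<|\alpha|$, inequality (2) gives
$$\Omega_\alpha-\Omega_{\alpha^-}\le F(\nu)-o-\omega_{\alpha_j}\le n^2\beta_{\alpha_j}.$$
So the corresponding minimum in Step 3 is attained by its first term, and the sum telescopes. Thus $\Omega$ is the largest $\omega_\alpha$ among the prefixes of $\alpha^*$ of length less than $k$.

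If $|\alpha^*|<k$, then $\beta_{\alpha^*}=0$, and (2) gives $o+\Omega=F(\nu)$. All sums in Step 4 vanish, so the new state is final.

If $|\alpha^*|=k$, then $\mu^{\rm new}=\pi_{\alpha^*}$, and the new wires encode $L\alpha^*$ at this scale. An index minimizing $\beta_{\alpha^*_j}$ has bit zero in Step 4. Hence exactly one $\sigma_{\alpha^*,j}$ equals $\mu^{\rm new}$, and the others vanish. For this $j$, we have $\beta_{\alpha_j^*}\le2\mu^{\rm new}$.

The entries of $c_{\alpha^*_j}$ lie in $[0,n^2\beta_{\alpha^*_j}]$. By (2), so does $\Omega-\omega_{\alpha^*_j}$. It follows that $c^{\rm new}=c_{\alpha^*_j}$ and $o^{\rm new}=o+\omega_{\alpha^*_j}$. By Lemma 6, these form a valid triple with $L\alpha^*_j$, and therefore also with $L\alpha^*$. The new state is active. ∎

**Success probability.** Fix $\nu$, and reveal the random constants in the order of the stages, and within a stage in the order $\xi_0,\dots,\xi_{k-1},\zeta$. The prefix $\alpha=\alpha^*_j$ is determined before $\xi_j$ is revealed. A comparison for this prefix and an arc $e$ can fail only if
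$$Ki+\xi_j=\lfloor Kn^4c_{\alpha,e}/\beta_\alpha\rfloor .$$
This excludes at most one value of $\xi_j$ per arc. Likewise, each of the $k$ relevant comparisons in Step 4 excludes at most one value of $\zeta$.

The probability that any relevant comparison fails is thus at most $(R+k)n^2/K\le1/4$. If none fails, the last state is final, because an active one would contain an admissible list longer than $R$. So the random NN outputs $F(\nu)$ with probability at least $3/4$.

**Removing the randomness.** The construction has polynomially many levels. Each consists of maxima, minima, and integer linear combinations whose absolute coefficients sum to $n^{O(k)}$. Hence there is an integer $B=2^{n^{O(1)}}$ such that, for all choices of the constants, the output agrees at each point with an integer linear form whose coefficients are bounded by $B$. The same holds for $F$.

Consider all hyperplanes through the origin whose normals are integer vectors with entries bounded by $2B$. They divide the positive orthant into $2^{n^{O(1)}}$ open cells. Two distinct forms as above agree nowhere on a cell. By continuity, each possible NN is therefore correct everywhere or nowhere on a given cell.

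Draw an odd number $p$ of independent copies. By Hoeffding's inequality, the probability that fewer than half are correct on a given cell is at most $\exp(-p/8)$. So for some $p=n^{O(1)}$, there is a choice with a correct majority on every cell. The median of these copies equals $F$ on all cells, and by continuity on the closed orthant. Sorting the outputs adds depth $O(\log^2n)$. ∎

## 5 Neural Networks for Maximum Flows

A coordinatewise median of maximum flows need not be a flow. We therefore recover the flow from cut values by a separate, deterministic construction.

**Theorem 10.** *An NN can compute a maximum flow using three successive batches of polynomially many minimum cut values in networks with at most $n+2$ nodes, together with additional depth $O(\log^3n)$ and additional polynomial size.*

We represent flows by antisymmetric vectors, $x_{vu}=-x_{uv}$, and write $(\operatorname{div}x)_v=\sum_ux_{vu}$. Inequalities between vectors are entrywise.

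The first batch computes $F=F(\nu)$. Put $b_s=F$, $b_t=-F$, and $b_v=0$ otherwise. Let $\mathcal P$ be the nonempty set of antisymmetric vectors $x\le\nu$ with $\operatorname{div}x=b$. It suffices to compute some $x\in\mathcal P$, since $x^+$ is then a maximum flow.

### 5.1 Tightening the Capacities

For $u\ne v$, define
$$\rho_{uv}=\min\Big\{\nu(X)-\sum_{i\in X}b_i\ :\ X\subseteq V,\ u\in X,\ v\notin X\Big\}.$$
We have $-\sum_{i\in X}b_i=F[s\notin X]+F[t\in X]-F$. Hence $\rho_{uv}+F$ is the minimum $u$-$v$-cut value after adding arcs $us$ and $tv$ of capacity $F$, ignoring loops. These values form the second batch. Put
$$\bar\nu_{uv}=\min\{\nu_{uv},\,2\rho_{vu}-\nu_{vu}\},\qquad w_{uv}=\frac{\bar\nu_{uv}+\bar\nu_{vu}}2,\qquad\bar x_{uv}=\frac{\bar\nu_{uv}-\bar\nu_{vu}}2,$$
and let $q=b-\operatorname{div}\bar x$.

If $y$ is antisymmetric with $\operatorname{div}y=q$ and $|y|\le w$, then $\bar x+y\in\mathcal P$. The purpose of the tightening is that this new system has a solution with slack on every arc. Let $\kappa=1-n^{-2}$.

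**Lemma 11.** *We have $w\ge0$, and there is an antisymmetric $y^\circ$ with $\operatorname{div}y^\circ=q$ and $|y^\circ|\le\kappa w$.*

*Proof.* For $x\in\mathcal P$, let $r=\nu-x\ge0$. Then $r(X)=\nu(X)-\sum_{i\in X}b_i$, so $\rho_{uv}$ is the minimum $u$-$v$-cut value for the capacities $r$. In particular, $\nu_{vu}+x_{uv}=r_{vu}\le\rho_{vu}$. This gives
$$\bar\nu_{uv}-x_{uv}\ge\min\{r_{uv},\rho_{vu}\}\ge0. \tag{5}$$
Adding (5) for $uv$ and $vu$ shows that $w\ge0$. Directly from the definition,
$$w_{uv}\le\min\{\rho_{uv},\ \rho_{vu},\ \nu_{uv}+\nu_{vu}\}.$$

Fix an arc $uv$. Without the arcs $uv$ and $vu$, the capacities $r$ admit a $u$-$v$-flow of value $\rho_{uv}-r_{uv}$. Send $\min\{\rho_{uv}-r_{uv},r_{vu}\}$ units in this way and return them along $vu$. This yields a point of $\mathcal P$ whose residual capacity on $uv$ is $\min\{\rho_{uv},\nu_{uv}+\nu_{vu}\}\ge w_{uv}$. By (5), that point satisfies $\bar\nu_{uv}-x_{uv}\ge w_{uv}$.

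The average $x^\circ$ of these $n(n-1)$ points satisfies $\bar\nu-x^\circ\ge w/n^2$. Since $\bar\nu=\bar x+w$, we can take $y^\circ=x^\circ-\bar x$. ∎

The vector $y^\circ$ is used only in the analysis.

### 5.2 Establishing Flow Conservation

**Lemma 12.** *With one batch of minimum cut values, additional depth $O(\log^2n)$ and polynomial size, an NN computes an antisymmetric $y$ with $\operatorname{div}y=q$ and $|y|\le n^4w$.*

*Proof.* We open sources and sinks one by one, as for lexicographic flows [21]. For $0\le i,j\le n$, extend the network with capacities $w$ by a new source and a new sink. Join the source to each $v\le i$ with capacity $q_v^+$, and join each $v\le j$ to the sink with capacity $q_v^-$. Let $\Phi(i,j)$ be the minimum cut value. These values form the batch.

Clearly $\Phi(0,j)=\Phi(i,0)=0$. A path decomposition of $y^\circ$ shows that $\Phi(i,n)=\sum_{v\le i}q_v^+$ and $\Phi(n,j)=\sum_{v\le j}q_v^-$. Thus the numbers
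$$\Delta_{ij}=\Phi(i,j)-\Phi(i-1,j)-\Phi(i,j-1)+\Phi(i-1,j-1)$$
satisfy $\sum_j\Delta_{ij}=q_i^+$ and $\sum_i\Delta_{ij}=q_j^-$. Consequently, sending $\Delta_{ij}$ units from $i$ to $j$ for all $i\ne j$ gives divergence $q$. Negative amounts are sent in the opposite direction.

Let $Y\subseteq V$ contain $i$ but not $j$. Deleting all arcs between $Y$ and $V\setminus Y$ lowers each value of $\Phi$ by at most $w(Y)$. Afterwards, $\Phi$ is a sum of two independent flow values, one for each side. Opening source $i$ affects only the first, and opening sink $j$ only the second. So the second difference becomes zero. We conclude that
$$|\Delta_{ij}|\le2w(Y). \tag{6}$$

For $0<\lambda<|\Delta_{ij}|$, the arcs with $n^2w_e>\lambda$ therefore contain an $i$-$j$-path. Otherwise the set $Y$ reachable from $i$ would have $w(Y)\le\lambda/4$, contrary to (6).

Consider a fast circuit that receives the bits $[\Delta_{ij}^+>\lambda]$, $[\Delta_{ij}^->\lambda]$ and $[n^2w_e>\lambda]$. It returns the unit flow on a simple such path if the first bit is set, its negative if the second is set, and zero otherwise. Lemma 4 turns it into an NN that sends exactly $\Delta_{ij}$ units. The absolute flow on $e$ is at most $n^2w_e$, since $e$ is used only for $\lambda<n^2w_e$. Sum over all pairs. ∎

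### 5.3 Reducing the Error on All Scales

**Lemma 13.** *Fix a constant $\gamma$ with $n^{-2}\le\gamma\le n^4$. There is an NN of polynomial size and depth $O(\log^2n)$ with the following property. Given $w$ and an antisymmetric $y$ with $\operatorname{div}y=q$ and $|y|\le(\kappa+\gamma)w$, it returns an antisymmetric $y'$ with $\operatorname{div}y'=q$ and $|y'|\le(\kappa+\tfrac34\gamma)w$.*

*Proof.* Put $Q=2n^4$, $N=108n^2Q$ and $\varepsilon=3Q/N=1/(36n^2)$. Given $\lambda>0$, call an arc $e$

* *small* if $w_e\le N\lambda$,
* *medium* if $N\lambda<w_e\le N^9\lambda$,
* *large* if $w_e>N^9\lambda$.

A medium arc is *central* if $N^3\lambda<w_e\le N^7\lambda$.

Consider the bits $[w_e/j>\lambda]$ and $[y_e^+/j>\lambda]$ for $1\le j\le N^{10}$. They determine the type of every arc. Counting them gives a symmetric integer vector $\hat w$ and an antisymmetric integer vector $\hat y$ such that, on medium arcs,
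$$N\le\hat w_e\le w_e/\lambda\le\hat w_e+1,\qquad|\hat y_e-y_e/\lambda|\le1 .$$
We claim that there is an antisymmetric integer vector $z$ with $\operatorname{div}z=0$ and the following properties.

1. $z_e=0$ on small arcs, and $|z_e|\le N^8$ on all arcs.
2. $|\hat y_e+z_e|\le(\kappa+\gamma+\varepsilon)\hat w_e$ on medium arcs.
3. $|\hat y_e+z_e|\le(\kappa+\varepsilon)\hat w_e$ on central arcs.

To see this, decompose the circulation $y^\circ-y$ into at most $n^2$ cycle flows, each following arcs on which $y^\circ-y$ is positive. A cycle carries at most $Qw_e$ for each of its arcs $e$. Let $z^*$ be the sum of those cycle flows whose smallest $w$-value lies in $(N\lambda,N^7\lambda]$.

Then $z^*$ vanishes on small arcs, and $|z^*_e|\le n^2QN^7\lambda\le N^8\lambda$. Each $y_e+z_e^*$ lies between $y_e$ and $y_e^\circ$, so $|y+z^*|\le(\kappa+\gamma)w$. An omitted cycle through a central arc $e$ must contain a small arc. Together these cycles carry at most $n^2QN\lambda\le w_e/N$. Thus $|y_e+z_e^*|\le(\kappa+1/N)w_e$ on central arcs.

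By flow integrality, $z^*/\lambda$ can be rounded entrywise up or down to an integral circulation $z$. Property 1 is preserved. The left side of property 2 is at most $(\kappa+\gamma)\hat w_e+Q+2$, and that of property 3 is at most $(\kappa+1/N)\hat w_e+3$. Since $\hat w_e\ge N$, the claim follows.

Properties 1–3 are polynomially bounded interval constraints. A fast circuit therefore finds a solution $z(\lambda)$ from the given bits. It returns zero when all bits are zero. With $\Lambda=\lceil8\ln N\rceil$, Lemma 4 lets us compute
$$y'=y+\frac1\Lambda\int_0^\infty z(\lambda)\,d\lambda .$$
This vector has divergence $q$. If $w_e=0$, then $y'_e=0$. So fix an arc with $w_e>0$.

The values of $\lambda$ for which $e$ is small contribute nothing. Those for which $e$ is large contribute at most $N^8\cdot w_e/N^9\le\varepsilon w_e$ in absolute value.

On the range where $e$ is medium, use the measure $d\lambda/(\Lambda\lambda)$. Its total mass is $8\ln N/\Lambda\le1$, and the range where $e$ is central has mass $4\ln N/\Lambda\ge1/3$. Hence $y_e$ plus the contribution of the medium range is an average of $y_e$ and the values $y_e+\lambda z_e(\lambda)$.

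By property 2, all these values are bounded in absolute value by $(\kappa+\gamma+2\varepsilon)w_e$. By property 3, those in the central range are bounded by $(\kappa+2\varepsilon)w_e$. Altogether,
$$|y'_e|\le\big(\kappa+\tfrac23\gamma+3\varepsilon\big)w_e\le\big(\kappa+\tfrac34\gamma\big)w_e .$$
∎

*Proof of Theorem 10.* Start with the vector from Lemma 12 and $\gamma=n^4$. Apply Lemma 13, replacing $\gamma$ by $3\gamma/4$ each time, until $\gamma\le n^{-2}$. This takes $O(\log n)$ rounds, a number that does not depend on the input. Then $|y|\le w$, and we output $(\bar x+y)^+$. ∎

*Proof of Theorem 1.* Use Theorem 8 with $n+2$ nodes for every cut value in Theorem 10, adding isolated nodes where needed. For $1\le k\le R$, this gives size $n^{O(k)}$ and depth at most $C_1((R/k)\log^2n+\log^3n)$, for an absolute constant $C_1$.

Given $d\ge2C_1\log^3n$, choose $k=\lceil2C_1R\log^2n/d\rceil$. Then $1\le k\le R$, and the depth is at most $d$. Since $R=O(n\log^3n)$, the size is $n^{O(1)}2^{O(n\log^6n/d)}$. ∎

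## 6 Lower Bounds

The *sign pattern* of an NN at a point records whether each hidden activation is negative, zero or positive. The following is the usual counting argument [2, 27, 29], with zeros kept as a separate sign.

**Lemma 14.** *For an NN of depth $d$ and size $S$, every line in the input space can be partitioned into at most $(2S+1)^{d-1}$ intervals, possibly single points, on each of which the sign pattern is constant and the output is affine.*

*Proof.* Proceed layer by layer. On an interval where all earlier signs are constant, the at most $S$ activations of the next layer are affine. Their zeros divide it into at most $2S+1$ intervals. ∎

### 6.1 Maximum Flows

*Proof of Theorem 2.* The flow value is linear in the flow, so we may assume that the NN computes the value. We construct a segment of capacity vectors with many breakpoints, as first done in [7].

Let $h=\lfloor n/2\rfloor-1$ and $U=2^{h+5}$. For $\lambda\in[0,2^h]$ and binary variables $p_i,q_i$ with $0\le i<h$, put
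$$A_i=\lambda-2^i-\sum_{j>i}2^j(1-q_j),\qquad B_i=2^i+\sum_{j>i}2^jp_j-\lambda,$$
$$E_\lambda(p,q)=-\sum_iU^i(p_iA_i+q_iB_i).$$

Create a node for each variable, with value $1$ meaning that the node lies in the cut. Each quadratic term of $E_\lambda$ has the form $-a\,uv=a\,u(1-v)-a\,u$ for a constant $a\ge0$. It is thus an arc of capacity $a$ plus a linear term.

Each linear term $\ell(\lambda)u$ has an affine coefficient and equals $(D+\ell(\lambda))u+D(1-u)-D$. For a large constant $D$, this is represented by arcs $ut$ and $su$ of nonnegative capacity. So there are capacities, affine in $\lambda$, whose minimum cut value is $\min E_\lambda$ plus a constant.

Let $\lambda=z+\frac12$ for an integer $0\le z<2^h$ with binary digits $z_i$. We show that $(p_i,q_i)=(z_i,1-z_i)$ is the unique minimizer. Compare it with another assignment, and let $i$ be the largest index at which the two differ. The summands with larger index agree.

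For both assignments, $A_i=-B_i=(z\bmod2^{i+1})+\frac12-2^i$. This is at least $\frac12$ if $z_i=1$ and at most $-\frac12$ otherwise. Hence the other assignment loses at least $U^i/2$ in summand $i$. Since $|A_j|,|B_j|\le2^h$, it gains at most $2^{h+2}\sum_{j<i}U^j\le U^i/4$ in the remaining summands.

The minimum cut value therefore has at least $2^h$ distinct affine pieces on the segment. Lemma 14 completes the proof. ∎

### 6.2 The Price of Branchings

The function $g_n$ has only polynomially many pieces on each line, so the preceding argument does not apply. Instead, we count its different local behaviors along a subspace on which it vanishes.

*Proof of Theorem 3.* The sign pattern of an NN at a point determines all one-sided directional derivatives there. This follows by induction over the layers. If an activation has directional derivative $a$, then the output of that neuron has derivative $0$, $a^+$ or $a$, according to whether the activation is negative, zero or positive.

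For $\sigma\in\{\pm1\}^n$, the derivative of $g_n$ at $(x,0)$ in direction $(0,\sigma)$ is $[\sigma^{\top}x>0]$. Hence the sign pattern at $(x,0)$ determines the entire Boolean function
$$f_x\colon\sigma\mapsto[\sigma^\top x>0].$$

After fixing $\sigma_1=1$, these functions include all threshold functions of $n-1$ variables. There are at least $2^{(n-1)(n-2)/2}$ of those [24]. The NN has at most $3^S$ sign patterns, so $S=\Omega(n^2)$.

Finally, consider the line $x=(\lambda,1,2,4,\dots,2^{n-2})$, $y=0$. The $2^{n-1}$ signed sums of the last $n-1$ entries of $x$ are distinct. Thus at least $2^{n-1}$ different functions $f_x$ occur on this line. Lemma 14 gives $(2S+1)^{d-1}\ge2^{n-1}$. ∎

## 7 Future Research

A polylogarithmic gap remains between the exponents in Theorems 1 and 2, and Theorem 1 does not cover depths below $C\log^3n$. It would also be interesting to achieve nearly linear depth with a size close to the running time of classical flow algorithms such as [11].

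More generally, the number of linear pieces on a line nearly determines the trade-off for maximum flows, while Theorem 3 shows that it does not for general CPWL functions. Which behavior occurs for other optimization problems? The Assignment Problem and minimum cost flows with fixed costs are natural next cases.
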